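# ON THE CERTIFIABLE EXCESS RISK OF FEDERATED LEARNING UNDER UNKNOWN STATISTICAL HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider federated learning with $M$ clients, $T$ samples per client, convex $\beta$-smooth losses, $\mu$-strongly convex risks, and gradient variance at most $\sigma^2$ at every local optimum. Let $\kappa=\beta/\mu$, and let $\varepsilon=\sigma^2/(\mu T)$ be the rate of local training. Recent work shows that the minimax weighted excess risk at heterogeneity level $\Delta$ is essentially $\min\{\varepsilon,\Delta+\varepsilon/M\}$. We ask how much of this guarantee remains when $\Delta$ is unknown and the algorithm must report a valid confidence bound on its own excess risk. In the worst case over losses and dimensions, the smallest such bound is of order

$$\min\left\{\varepsilon,\ \kappa\left(\Delta+\frac{\varepsilon}{M}\right)+\frac{\varepsilon}{\sqrt M}\right\}.$$

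The lower bound holds for algorithms that see all the data, unless the initial model is already known to be as close to the optima as local training gets. The upper bound uses $O(\kappa\ln M)$ communication rounds and requires $T$ to exceed $\kappa$ by logarithmic factors. When the term $\kappa\Delta$ dominates, its leading constant is exactly one. Thus an improvement in order over local training can be certified only if $\Delta\ll\sigma^2/(\beta T)$ and $M\gg\kappa$. The second condition is needed even when all clients have the same minimizer.

## 1 INTRODUCTION

In federated learning (FL), each client $k\in[M]$ holds $T$ independent samples from a distribution $\mathcal D_k$ and seeks the minimizer $w_*^k$ of its risk $F_k(w)=\mathbb E_{z\sim\mathcal D_k}f(w,z)$. Models $w^1,\dots,w^M$ are judged by the *weighted excess risk* (Chen et al., 2023), here with uniform weights. The *heterogeneity level* is the least weighted excess risk of a shared model:

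$$\mathcal E(w^1,\dots,w^M)=\frac1M\sum_{k=1}^M\left[F_k(w^k)-F_k(w_*^k)\right],\qquad \Delta=\min_w\mathcal E(w,\dots,w).\tag{1}$$

For smooth and strongly convex problems, Anonymous (2027) proves a lower bound of order $\min\{\Delta,\varepsilon\}+\varepsilon/M$ on the expected value of $\mathcal E$, where $\varepsilon=\sigma^2/(\mu T)$. That paper matches the bound, up to a factor $\ln M$ and an exponentially decaying term, by a dichotomous strategy: run a two-stage method, TWS-Fed, if $\Delta\lesssim\varepsilon$, and train locally otherwise. It concludes that FL outperforms non-cooperative learning when $\Delta$ is of smaller order than $\varepsilon$.

The strategy, its guarantee and this condition all involve $\Delta$, which depends on $M$ unknown distributions. A natural improvement would replace $\Delta$ by something computed from the data. This can mean two things.

The weaker goal is to attain the risk without knowing $\Delta$, and ordinary validation achieves it. The stronger goal is to *know* what has been attained, that is, to output a number $U$ with $\mathcal E\le U$ at a prescribed confidence. We call $U$ a *certificate*. A federation needs one to decide when it has collected enough data. Local training has a certificate of order $\varepsilon$ whatever $\Delta$ is. We determine how far cooperation can lower it.

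### 1.1 MAIN RESULTS

Write

$$h=\min\left\{1,\ \frac1{\sqrt M}+\frac\kappa M\right\}.\tag{2}$$

All results are under Assumptions 1–3 of Section 2 and are worst case over the loss and the dimension. The lower bounds need $\mu D^2\ge\varepsilon$, where $D$ is the known bound on the initial distance. The upper bounds need the sample size condition (5). Table 1 gives a summary.

**(i) Lower bounds.** Every certificate is $\Omega(\min\{\varepsilon,\kappa\Delta_0\})$ on some instance with $\Delta\le\Delta_0$, and $\Omega(h\varepsilon)$ on some instance with $\Delta=0$. The same holds for upper confidence bounds on $\Delta$ itself. The hard instances have a known loss and Gaussian gradient noise with known covariance.

**(ii) A matching algorithm.** An algorithm with $O(\kappa\ln M)$ rounds attains the minimax rate in probability and reports a certificate of optimal order, without knowing $\Delta$. When $h\varepsilon\ll\kappa\Delta_0\ll\varepsilon$, the optimal certificate is $(1+o(1))\kappa\Delta_0$.

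**(iii) The condition for a certifiable gain.** A certificate of smaller order than $\varepsilon$ is possible exactly when $\Delta_0=o(\sigma^2/(\beta T))$ and $\kappa=o(M)$. For example, if $M=\kappa$ and $\Delta=0$, then FL has risk $O(\varepsilon/M)$, yet the optimal certificate is $\Theta(\varepsilon)$.

**(iv) A sharp threshold in the sample size.** Suppose an algorithm must reach a small target accuracy $\alpha$ and decide by itself when to stop. If it is promised that $\Delta\le\alpha/2$, it needs $M$ times fewer samples per client than local training, up to constants. Without a promise, the saving is of order $1/h$ below the threshold $\Delta=\alpha/\kappa$ and of constant order above it.

| Quantity | Source | Bound |
|---|---|---|
| Risk | Anonymous (2027) | $\Omega(\min\{\Delta,\varepsilon\}+\varepsilon/M)$ |
| Risk, $\Delta$ known | Anonymous (2027) | $O(\min\{\Delta,\varepsilon\}+\varepsilon\ln M/M)$ |
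| Certificate, Gaussian means | Li (1989) | $\Omega(\varepsilon/\sqrt M)$ |
| Certificate | Theorems 1 and 2 | $\Theta(\min\{\varepsilon,\ \kappa\Delta+\kappa\varepsilon/M+\varepsilon/\sqrt M\})$ |

Table 1: Risk and certificates at heterogeneity level at most $\Delta$. Exponentially decaying terms are omitted. At $\Delta=\varepsilon/\kappa$, the last row exceeds the sum of the two earlier lower bounds by a factor of order $\min\{\kappa,\sqrt M\}$.

### 1.2 TECHNICAL CHALLENGES IN THE LOWER BOUNDS

The first challenge is that the usual hard instances are easy to certify. For quadratic risks with known Hessians, which include those of Anonymous (2027), the excess risk has an unbiased estimator. Averaging it over clients gives a certificate with no factor $\kappa$ (Remark 1). We need an uncertainty that does not average out.

We obtain it from soft covering (Wyner, 1975; Han & Verdú, 1993). After Gaussian noise is added, a random word of a large enough codebook is nearly indistinguishable from a random vertex of the hypercube. Yet a typical vertex is far from the convex hull of the codebook. We turn this gap into a loss whose convex conjugate has curvature $1/\kappa$ on the hull and curvature $1$ along the outward normals. A codeword then displaces the minimizer almost $\kappa$ times less than a typical vertex does, while the data look the same.

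The second challenge is to reach $\Delta=0$. If all clients share a minimizer, every client observes the displacement, and pooling may reveal it. We use about $\min\{\kappa,M\}$ blocks of coordinates and give each block to one group of clients. The other clients see that block through a signal that is $\kappa$ times weaker. Balancing the two sources of information gives the term $\kappa\varepsilon/M$.

### 1.3 TECHNICAL CHALLENGES IN THE ALGORITHM

Strong convexity bounds the excess risk by $\|\nabla F_k\|^2/(2\mu)$, and sample splitting estimates this bound without bias. Our lower bounds show that its familiar loss of a factor $\kappa$ cannot be avoided. The remaining difficulty is that the gradient variance is bounded only at the optima, so the variance of the estimate depends on the quantity being estimated. We prove a relative error bound and invert it.

## 2 PROBLEM SETTING

An instance consists of a parameter space $\mathbb R^d$, a loss $f$ and distributions $\mathcal D_1,\dots,\mathcal D_M$, with $M\ge2$. The dimension is arbitrary, and all samples are independent. Write $e_k(w)=F_k(w)-F_k(w_*^k)$, and let $w_*$ minimize $\frac1M\sum_kF_k$. Then $\Delta=\frac1M\sum_ke_k(w_*)$.

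### 2.1 REGULARITY ASSUMPTIONS

**Assumption 1.** *Each $f(\cdot,z)$ is convex and $\beta$-smooth. Each $F_k$ is $\mu$-strongly convex.*

**Assumption 2.** *For every $k$, $\mathbb E_{z\sim\mathcal D_k}\|\nabla f(w_*^k,z)\|^2\le\sigma^2$, where $\sigma>0$.*

**Assumption 3.** *The initial model is the origin, and $\frac1M\sum_k\|w_*^k\|^2\le D^2$.*

Assumptions 1 and 2 are those of Anonymous (2027), except that all clients have the same variance bound. This restriction strengthens the lower bounds, and our certificate relies on it. Let $\mathcal P$ be the class of instances satisfying the three assumptions, and let $\mathcal P(\Delta_0)$ be the subclass with $\Delta\le\Delta_0$. Algorithms may be randomized. They know $f,\mu,\beta,\sigma$ and $D$.

### 2.2 CERTIFICATES

**Definition 1.** *A* certifying algorithm *outputs models $w^1,\dots,w^M$ and $U\in[0,\infty]$ such that $\mathbb P(\mathcal E\le U)\ge0.9$ on every instance in $\mathcal P$. A* heterogeneity bound *is a statistic $V$ such that $\mathbb P(\Delta\le V)\ge0.9$ on every instance in $\mathcal P$.*

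**Definition 2.** *The* certifiable excess risk $U^*(\Delta_0)$ *is the infimum of all $u$ for which some certifying algorithm has $\mathbb P(U\le u)\ge1/2$ on every instance in $\mathcal P(\Delta_0)$.*

The algorithm in Definition 2 may be tuned to $\Delta_0$. Its certificate must remain valid if this guess is wrong.

## 3 LOWER BOUNDS ON THE CERTIFIABLE EXCESS RISK

**Theorem 1.** *Let $M\ge2$, $T\ge1$, $\kappa\ge1$ and $\mu D^2\ge\varepsilon$. Consider any certifying algorithm, with unrestricted communication and computation.*

*(i) For every $\Delta_0>0$ and $\rho\in(0,1/2]$, there is an instance in $\mathcal P(\Delta_0)$ of dimension $\lceil10\rho^{-2}\ln(100M)\rceil$ on which, with probability at least $2/3$,*

$$U\ge(1-\rho)^3\min\left\{\kappa\Delta_0,\ \rho^2\varepsilon/8\right\}.\tag{3}$$

*(ii) There is an instance in $\mathcal P(0)$ of dimension at most $\min\{\kappa,M\}\lceil40\ln(100M)\rceil$ on which, with probability at least $2/3$,*

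$$U\ge2^{-15}h\varepsilon.\tag{4}$$

*Both statements also hold for any heterogeneity bound $V$ in place of $U$, with an extra factor $1-1/M$ on the right of (3).*

It follows that adding clients does not make $\Delta$ estimable below the scale at which the dichotomous strategy switches. Suppose $|\hat\Delta-\Delta|\le t$ with probability at least $0.9$ throughout $\mathcal P$. Then $V=\hat\Delta+t$ is a heterogeneity bound. Part (i) with $\rho=1/2$ and $\Delta_0=\varepsilon/(32\kappa)$ gives $\Delta_0+2t\ge\varepsilon/512$. For $\kappa\ge32$ this forces $t\ge\varepsilon/2048$, for every $M$.

## 4 AN OPTIMAL CERTIFYING ALGORITHM

### 4.1 OVERVIEW OF ALGORITHM

The algorithm, Cert-Fed, has three stages. The first two take their design from TWS-Fed: train locally, then train jointly from the average of the local models. The third selects between the results and computes the certificate.

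Fix $\rho\in(0,1/2]$ and put

$$N=\lfloor T/6\rfloor,\qquad R=\lceil4\kappa\ln(400M/\rho)\rceil,\qquad \omega=\frac{1+\rho}{1-\rho},\qquad \varepsilon_N=\frac{\sigma^2}{\mu N}.$$

Each stage uses its own $2N$ samples at each client. We assume

$$N\ge\max\left\{6400\kappa/\rho^2,\ R,\ 4\kappa\ln(\mu D^2/\varepsilon)\right\}.\tag{5}$$

### 4.2 STAGES ONE AND TWO: TRAINING

We use a routine $\mathrm{SG}(x_0,n)$ with a step schedule following Stich (2019). Starting at $x_0$, it takes $n$ stochastic gradient steps of size $1/(4\beta)$. It then takes $n$ steps of sizes $2/(\mu u_t)$, where $u_t=8\kappa+t$ and $t=0,\dots,n-1$. It returns the average of the last $n$ query points, with weights proportional to $u_t-1$.

In stage one, client $k$ computes $\hat w^k=\mathrm{SG}(0,N)$ with one sample per step. In stage two, the server computes $\bar w=\mathrm{SG}(\frac1M\sum_k\hat w^k,R)$. Each of its steps averages the gradients of $B=\lfloor N/R\rfloor$ fresh samples from every client.

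### 4.3 STAGE THREE: SELECTION AND CERTIFICATION

Client $k$ splits its remaining $2N$ samples into two halves. Let $g_k$ and $g_k'$ be the averages of $\nabla f(\bar w,z)$ over the two halves. Let $d_k$ be the average of $f(\bar w,z)-f(\hat w^k,z)$ over the first half. Each client sends two scalars, from which the server forms

$$Z=\frac1{2\mu M}\sum_k\langle g_k,g_k'\rangle,\qquad W=\frac1M\sum_kd_k.$$

If $W\le0$, every client outputs $\bar w$. Otherwise client $k$ outputs $\hat w^k$. With

$$b_1=\frac{100\varepsilon_N}{\rho\sqrt M},\qquad b_2=\frac{800\varepsilon_N}{\rho M},\qquad U_l=1300\varepsilon_N,\qquad U_g=\frac{\max\{0,Z+b_1\}}{1-\rho},$$

the server reports

$$U=\omega\min\{U_g,U_l\}+2b_2,\qquad V=\min\{U_g,\ 2|W|+3U_l+2b_2\}.$$

The algorithm uses at most $2R+3$ communication rounds.

### 4.4 GUARANTEES

**Theorem 2.** *Suppose (5) holds. There is a constant $C_\rho$, depending only on $\rho$, such that on every instance in $\mathcal P$, with probability at least $0.96$, Cert-Fed satisfies $\mathcal E\le U$, $\Delta\le V$ and*

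$$\mathcal E\le\min\left\{C_\rho\varepsilon,\ \omega^2\Delta+C_\rho\varepsilon/M\right\},\tag{6}$$

$$U\le\min\left\{C_\rho\varepsilon,\ \omega^3\kappa\Delta+C_\rho h\varepsilon\right\}.\tag{7}$$

*If $\Delta\le\varepsilon$, then $V$ also satisfies (7) on the same event.*

By (6), ignorance of $\Delta$ does not affect the order of the risk. Validation can estimate the difference between the risks of two candidates, and this suffices to choose between them. Theorem 1 concerns the distance of the chosen candidate from the optimum.

**Corollary 1 (Certifiable excess risk).** *Suppose $\mu D^2\ge\varepsilon$ and (5) holds with $\rho=1/2$. Then for every $\Delta_0\ge0$, with universal constants,*

$$U^*(\Delta_0)=\Theta\left(\min\left\{\varepsilon,\ \kappa\left(\Delta_0+\frac\varepsilon M\right)+\frac\varepsilon{\sqrt M}\right\}\right).$$

*Moreover, $U^*(\Delta_0)=(1+o(1))\kappa\Delta_0$ along any sequence of such problems on which $h\varepsilon=o(\kappa\Delta_0)$, $\kappa\Delta_0=o(\varepsilon)$, and (5) eventually holds for each fixed $\rho$.*

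Now let the algorithm draw samples adaptively and choose when to stop. Call it *$\alpha$-accurate* if $\mathbb P(\mathcal E\le\alpha)\ge0.9$ on every instance in $\mathcal P$. Let $\hat T$ be the largest number of samples it draws at any one client. Let $T^*(\alpha,\Delta_0)$ be the least $t$ for which some $\alpha$-accurate algorithm has $\mathbb P(\hat T\le t)\ge1/2$ throughout $\mathcal P(\Delta_0)$.

**Corollary 2 (Sharp threshold).** *Fix $M,\mu,\beta,\sigma$, $D>0$ and a number $x\ge0$ with $x\ne1$. For all sufficiently small $\alpha$, with constants depending only on $x$,*

$$T^*\left(\alpha,\frac{x\alpha}{\kappa}\right)=\begin{cases}\Theta\big(h\sigma^2/(\mu\alpha)\big),&x<1,\\ \Theta\big(\sigma^2/(\mu\alpha)\big),&x>1.\end{cases}$$

In contrast, if $\Delta\le\alpha/2$ is promised, then (6) shows that $O(\sigma^2/(\mu M\alpha))$ samples per client suffice for small $\alpha$.

## 5 CONCLUSION

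For smooth and strongly convex FL, the minimax rate can be attained without knowing the heterogeneity level, but in general it cannot be certified. Certification multiplies the rate by $\kappa$ and adds $\varepsilon/\sqrt M$, until the rate of local training is reached. Our hard losses for the factor $\kappa$ are non-quadratic, depend on $M$ and $T$, and have dimension at least of order $\ln M$. We do not determine the certifiable risk in a fixed dimension, or for a particular loss such as the logistic loss.

## REFERENCES

Anonymous. On the minimax excess risk and $O(1)$-communication algorithm for federated learning under statistical heterogeneity. Submission to ICLR, 2027.

Y. Baraud. Confidence balls in Gaussian regression. *Annals of Statistics*, 32, 2004.

G. Blanchard, A. Carpentier, and M. Gutzeit. Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics*, 12, 2018.

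S. Chen, Q. Zheng, Q. Long, and W. J. Su. Minimax estimation for personalized federated learning: An alternative between FedAvg and local training? *JMLR*, 24, 2023.

X. Chen, A. Freilich, R. A. Servedio, and T. Sun. Sample-based high-dimensional convexity testing. arXiv:1706.09362, 2017.

Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*, 51, 2023.

T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Transactions on Information Theory*, 39, 1993.

J.-B. Hiriart-Urruty and C. Lemaréchal. *Fundamentals of Convex Analysis*. Springer, 2001.

A. Juditsky and A. Nemirovski. On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics*, 30, 2002.

L. Kania, T. Manole, L. Wasserman, and S. Balakrishnan. Testing imprecise hypotheses. arXiv:2510.20717, 2025.

W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

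K.-C. Li. Honest confidence regions for nonparametric regression. *Annals of Statistics*, 17, 1989.

W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24, 1999.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34, 2006.

S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.

A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21, 1975.

X. Zhao, H. Wang, and W. Lin. The aggregation–heterogeneity trade-off in federated learning. *COLT*, 2023.

## A RELATED WORK

Chen et al. (2023) proposed choosing between federated and local training according to the heterogeneity, and Anonymous (2027) sharpened the rates. Duan & Wang (2023) give estimators that adapt to unknown task similarity. Zhao et al. (2023) show that adaptation can fail for the error of an individual client, under another notion of heterogeneity. These results concern the risk that is attained. Confidence bounds on optimality gaps are an established tool in stochastic programming (Mak et al., 1999). We know of no earlier determination of their optimal size in heterogeneous FL.

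That confidence statements adapt less well than estimators is classical (Li, 1989; Baraud, 2004; Robins & van der Vaart, 2006). The term $\varepsilon/\sqrt M$ is Li's phenomenon, and Appendix C.3 repeats the standard argument for completeness. Estimating a squared error on held-out data also comes from this literature. Our contributions are the necessity of the terms $\kappa\Delta$ and $\kappa\varepsilon/M$, the sharp constant, and the resulting characterization.

The closest lower bounds concern tests of convex hypotheses. Building on Juditsky & Nemirovski (2002), Blanchard et al. (2018) show by moment matching that testing whether a Gaussian mean lies in an orthant is as hard as estimating it, up to a factor $\ln^{3/2}d$ in distance. Kania et al. (2025) treat tolerant testing in $\ell_p$ norms. Kong & Valiant (2018) estimate the optimal risk in linear regression and find that conditioning affects the sample size. None of these treats the weighted excess risk. Using soft covering in place of moment matching avoids logarithmic losses and yields the constant in (3). Random polytopes have also served as hard instances in convexity testing (Chen et al., 2017).

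## B TECHNICAL LEMMAS

Smoothness and strong convexity give

$$\frac\mu2\|w-w_*^k\|^2\le e_k(w)\le\frac{\|\nabla F_k(w)\|^2}{2\mu}\le\kappa e_k(w).\tag{8}$$

A convex $\beta$-smooth function $\phi$ satisfies $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2\beta[\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle]$ (Nesterov, 2004, Theorem 2.1.5). Applying this to $f(\cdot,z)$ at $y=w_*^k$ and taking expectations yields

$$\mathbb E_{z\sim\mathcal D_k}\|\nabla f(w,z)\|^2\le2\sigma^2+4\beta e_k(w).\tag{9}$$

The first lemma is a variant of the analysis of Stich (2019).

**Lemma 1.** *Let $\phi(\cdot,\zeta)$ be convex and $\beta$-smooth, with a $\mu$-strongly convex mean $\Psi$ minimized at $x_*$. Suppose $\mathbb E\|\nabla\phi(x_*,\zeta)\|^2\le s^2$ and $n\ge8\kappa$. Then $\bar x=\mathrm{SG}(x_0,n)$ satisfies*

$$\mathbb E\Psi(\bar x)-\Psi(x_*)\le\mu e^{-n/(4\kappa)}\|x_0-x_*\|^2+\frac{12s^2}{\mu n}.$$

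*Proof.* Let $r_t$ be the expected squared distance of an iterate from $x_*$, and let $\delta_t$ be its expected suboptimality. For a step size $\eta\le1/(4\beta)$, strong convexity and the analogue of (9) give

$$r_{t+1}\le(1-\eta\mu)r_t-\eta\delta_t+2\eta^2s^2.$$

After the first $n$ steps, the expected squared distance is therefore at most $r=e^{-n/(4\kappa)}\|x_0-x_*\|^2+s^2/(2\beta\mu)$. In the second phase, the recursion implies

$$(u_t-1)\delta_t\le\frac\mu2(u_t-1)(u_t-2)r_t-\frac\mu2u_t(u_t-1)r_{t+1}+\frac{4s^2}\mu.$$

The distance terms telescope, and $\sum_t(u_t-1)\ge n^2/2$. By convexity, the expected suboptimality of $\bar x$ is at most $64\mu\kappa^2r/n^2+8s^2/(\mu n)$. Substituting $r$ and using $n\ge8\kappa$ finishes the proof. □

For the next two lemmas, fix $\rho\in(0,1/2]$, and let $m=\lceil10\rho^{-2}\ln(100M)\rceil$ and $\mathcal V=\{-1,1\}^m$.

**Lemma 2 (Codebook).** *Let $0<a\le\rho/2$ and $1\le n\le M$. There is a finite list $\mathcal C$ of points of $\mathcal V$ with the following properties. Let $v_1,\dots,v_n$ be independent, uniform on $\mathcal C$ under $\mathbb Q_0$ and uniform on $\mathcal V$ under $\mathbb Q_1$. Given $v=(v_1,\dots,v_n)$, let $Y\sim\mathcal N(av,I_{nm})$.*

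*(a) The laws of $Y$ under $\mathbb Q_0$ and $\mathbb Q_1$ are within $0.03$ in total variation.*

*(b) For any randomized function $x=x(Y)\in\mathbb R^{nm}$, the following hold together with $\mathbb Q_1$-probability at least $0.96$:*

$$\langle v_j,c\rangle\le\rho m\quad\text{for all }j\text{ and all }c\in\mathcal C,\tag{10}$$

$$\langle v_i,v_j\rangle\le\rho m\quad\text{for all }i\ne j,\tag{11}$$

$$\|x-tv\|^2\ge(1-\rho^2)t^2nm\quad\text{for all }t\ge0.\tag{12}$$

*Proof.* Put $\lambda=\rho^2m$, so that $e^{-\lambda/10}\le1/(100M)$. For $c\in\mathcal V$, let $p_c$ be the density of $\mathcal N(ac,I_m)$, and let $q$ be the average of these densities. Then $p_c(y)/q(y)=\prod_i(1+c_i\tanh(ay_i))$. Under $q$ the coordinates are independent and symmetric, with second moment $1+a^2$. Hence, for every $c$,

$$J:=\int\frac{p_c^2}q=\left(1+\mathbb E_q\tanh^2(ay_1)\right)^m\le e^{ma^2(1+a^2)}\le e^{17\lambda/64}.$$

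(a) Draw a list of $\lceil e^{2\lambda/5}\rceil$ independent uniform points of $\mathcal V$, and let $p_{\mathcal C}$ be the average of their densities. Since $\mathbb E p_{\mathcal C}=q$, a variance computation gives

$$\mathbb E\chi^2(p_{\mathcal C}\|q)=\frac{J-1}{|\mathcal C|}\le e^{-2\lambda/15}\le(100M)^{-4/3}\le\frac1{400M}.$$

Fix a list that meets this bound. The quantity $1+\chi^2$ multiplies over products, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. The total variation is thus at most $\frac12\sqrt{e^{1/400}-1}<0.03$.

(b) For a uniform sign vector $\xi$ and a fixed vector $y$, Hoeffding's inequality gives $\mathbb P(\langle\xi,y\rangle>t\|y\|)\le e^{-t^2/2}$. So (10) fails with probability at most $M|\mathcal C|e^{-\lambda/2}\le2Me^{-\lambda/10}\le0.02$. Likewise (11) fails with probability at most $M^2e^{-\lambda/2}\le0.01$.

Let $A$ be the event $\langle x,v\rangle>\rho\|x\|\|v\|$. If $v$ and $Y$ were independent, $A$ would have probability at most $e^{-n\lambda/2}$. The density of their joint law with respect to the product of their marginals has second moment $J^n$. By Cauchy–Schwarz,

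$$\mathbb Q_1(A)\le\sqrt{J^ne^{-n\lambda/2}}\le e^{-15\lambda/128}\le0.01.$$

Outside $A$, we have $\|x-tv\|^2\ge\|x\|^2-2t\rho\|x\|\|v\|+t^2\|v\|^2\ge(1-\rho^2)t^2\|v\|^2$, which is (12). □

**Lemma 3 (The hard loss).** *Let $\mathcal C$ be a finite list in $\mathcal V$, let $L>0$ and put $\tau=\sqrt{L/m}$. There is a $1$-strongly convex and $\kappa$-smooth function $H$ on $\mathbb R^m$, with $H(0)=0$, such that the minimizer $w(\theta)$ of $H(w)-\langle\theta,w\rangle$ has these properties.*

*(a) $\|w(\theta)\|\le\|\theta\|$ for all $\theta$.*

*(b) If $c\in\mathcal C$, then $w(\tau c)=\tau c/\kappa$, and the minimum value is $-L/(2\kappa)$.*

*(c) If $v\in\mathcal V$ and $\langle v,c\rangle\le\rho m$ for all $c\in\mathcal C$, then $w(\tau v)=\gamma\tau v$, where $\gamma=1-\rho+\rho/\kappa$.*

*Proof.* Let $K$ be the convex hull of $\tau\mathcal C$ and the closed ball of radius $\rho\sqrt L$ about the origin. Let $\Pi$ be the projection onto $K$, and define

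$$\Phi(\theta)=\frac{\|\theta\|^2}{2\kappa}+\frac12\left(1-\frac1\kappa\right)\operatorname{dist}(\theta,K)^2.$$

The function $\frac12\operatorname{dist}(\cdot,K)^2$ is convex and has the $1$-Lipschitz gradient $\theta-\Pi\theta$. So $\Phi$ is $(1/\kappa)$-strongly convex and $1$-smooth, and $\nabla\Phi(\theta)=\theta-(1-1/\kappa)\Pi\theta$.

Let $H$ be the convex conjugate of $\Phi$. Conjugation exchanges $b$-strong convexity and $(1/b)$-smoothness (Hiriart-Urruty & Lemaréchal, 2001, Section E.4.2), so $H$ is $1$-strongly convex and $\kappa$-smooth. Also $H(0)=-\min\Phi=0$, the minimizer is $w(\theta)=\nabla\Phi(\theta)$, and the minimum value is $-\Phi(\theta)$.

Part (a) holds because $\nabla\Phi$ is $1$-Lipschitz and vanishes at $0$. Part (b) holds because $\tau c\in K$. For (c), the point $\rho\tau v$ lies in $K$, and every $y\in K$ satisfies $\langle v,y\rangle\le\rho\tau m=\langle v,\rho\tau v\rangle$. Hence $\Pi(\tau v)=\rho\tau v$, which gives (c). □

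## C PROOF OF THEOREM 1

Dividing $f$ by $\mu$ divides $\mathcal E$, $\Delta$ and $\varepsilon$ by $\mu$, and preserves $\kappa$ and $D$. We may therefore assume $\mu=1$, $\beta=\kappa$ and $D^2\ge\varepsilon=\sigma^2/T$.

Sections C.1 and C.2 each construct one loss and a family of instances in $\mathcal P$ indexed by $v\in\mathcal V^n$. The data concerning $v_j$ are independent vectors $y_i\sim\mathcal N(t_iv_j,s_i^2I_m)$, with known $t_i$ and $s_i$. Put $a^2=\sum_it_i^2/s_i^2$, which will be the same for all $j$. Then

$$Y_j=\frac1a\sum_i\frac{t_iy_i}{s_i^2}\sim\mathcal N(av_j,I_m)$$

is sufficient for $v_j$. The output of any algorithm is thus distributed as a randomized function of $Y$, and Lemma 2 applies whenever $a\le\rho/2$. The value of $a$ will not depend on the codebook.

Suppose we show $\mathbb Q_1(\mathcal E\ge b)\ge0.96$. Validity of the certificate gives $\mathbb Q_1(U<b)\le0.14$, and Lemma 2(a) then gives $\mathbb Q_0(U<b)\le0.17$. Consequently,

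$$\mathbb P(U\ge b)\ge0.83\quad\text{on some instance with }v\in\mathcal C^n.\tag{13}$$

The same argument applies with $(\Delta,V)$ in place of $(\mathcal E,U)$.

### C.1 POSITIVE HETEROGENEITY

Let $n=M$, $L=\min\{2\kappa\Delta_0,\rho^2\varepsilon/4\}$ and $a^2=L/\varepsilon\le\rho^2/4$. Take $\mathcal C$ from Lemma 2, and $H$ and $\tau$ from Lemma 3. On $\mathbb R^m$, define

$$f(w,z)=H(w)-\langle z,w\rangle,\qquad \mathcal D_k=\mathcal N\left(\tau v_k,\frac{\sigma^2}mI_m\right).$$

The signal strength is $T\tau^2m/\sigma^2=a^2$, as required. Assumption 1 holds by Lemma 3. Since $\nabla f(w_*^k,z)=\tau v_k-z$, Assumption 2 holds. Lemma 3(a) gives $\|w_*^k\|^2\le L\le D^2$, so Assumption 3 holds.

If $v\in\mathcal C^M$, then Lemma 3(b) gives $\Delta\le\mathcal E(0,\dots,0)=L/(2\kappa)\le\Delta_0$.

Now apply Lemma 2(b) to $x=(w^1,\dots,w^M)$. On the event given there, Lemma 3(c) yields $w_*^k=\gamma\tau v_k$ for every $k$, with $\gamma\ge1-\rho$. By (8) and (12),

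$$\mathcal E\ge\frac{\|x-\gamma\tau v\|^2}{2M}\ge\frac{(1-\rho^2)\gamma^2L}2\ge(1-\rho)^3\frac L2.$$

On the same event, (8) and (11) give

$$\Delta\ge\frac1{2M}\min_w\sum_k\|w-\gamma\tau v_k\|^2=\frac{\gamma^2\tau^2}{4M^2}\sum_{i\ne j}\|v_i-v_j\|^2\ge\left(1-\frac1M\right)(1-\rho)^3\frac L2.$$

Since $L/2=\min\{\kappa\Delta_0,\rho^2\varepsilon/8\}$, part (i) follows from (13), for both $U$ and $V$.

### C.2 ZERO HETEROGENEITY WITH $\kappa>2\sqrt M$

Take $\rho=1/2$ and

$$n=\min\{\lfloor\kappa\rfloor,M\},\qquad s=\lfloor M/n\rfloor,\qquad L=\frac{\varepsilon n}{64M},\qquad \tau=\sqrt{L/m}.$$

Then $n\ge2$ and $M/2\le sn\le M$. Form disjoint groups $\mathcal G_1,\dots,\mathcal G_n$ of $s$ clients each, and put any remaining clients in $\mathcal G_0$. Write vectors in $\mathbb R^{nm}$ in blocks, as $w=(w_{[1]},\dots,w_{[n]})$.

A sample of a client in $\mathcal G_j$ is a pair $z=(j,y)$, where the blocks of $y$ are independent and

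$$y_{[i]}\sim\begin{cases}\mathcal N\left(\tau v_i,\ \frac{\sigma^2}{2m}I_m\right),&i=j,\\[4pt] \mathcal N\left(\frac{\tau v_i}\kappa,\ \frac{\sigma^2}{2nm}I_m\right),&i\ne j.\end{cases}$$

Because $s\le M/n$ and $n\le\kappa$, the signal strength of each $v_j$, pooled over all clients, satisfies

$$a^2=\frac{2L}\varepsilon\left(s+\frac{n(M-s)}{\kappa^2}\right)\le\frac{4LM}{\varepsilon n}=\frac1{16}=\frac{\rho^2}4.$$

Take $\mathcal C$ and $H$ from Lemmas 2 and 3, and define

$$f(w,(j,y))=H(w_{[j]})+\frac12\sum_{i\ne j}\|w_{[i]}\|^2-\langle y,w\rangle,$$

omitting the first term when $j=0$. Assumption 1 holds block by block. The total variance of $y$ is at most $\sigma^2$, which gives Assumption 2.

For $k\in\mathcal G_j$, block $j$ of $w_*^k$ is $w(\tau v_j)$, and each other block $i$ is $\tau v_i/\kappa$. Thus $\|w_*^k\|^2\le L+nL/\kappa^2\le2L\le D^2$, which gives Assumption 3. If $v\in\mathcal C^n$, then Lemma 3(b) shows that every client has the minimizer $\tau v/\kappa$. In that case $\Delta=0$.

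Apply Lemma 2(b) to the vector $x$ with blocks $x_{[j]}=\frac1s\sum_{k\in\mathcal G_j}w^k_{[j]}$. On the event given there, $w(\tau v_j)=\gamma\tau v_j$ for all $j$, with $\gamma=(1+1/\kappa)/2$. By (8), Jensen's inequality and (12),

$$\mathcal E\ge\frac s{2M}\|x-\gamma\tau v\|^2\ge\frac{sn}{2M}\cdot\frac34\cdot\frac L4\ge\frac{3L}{64}.$$

On the same event, block $j$ of the minimizer equals $\gamma\tau v_j$ for $s$ clients, and $\tau v_j/\kappa$ for the other $M-s\ge s$ clients. Since $\kappa>2$, these two points are at distance at least $\sqrt L/4$. The squared distances from any point to the two therefore sum to at least $L/32$. Forming $s$ pairs of clients in each block gives

$$\Delta\ge\frac{ns}{2M}\cdot\frac L{32}\ge\frac L{128}.$$

Finally, $\kappa>2\sqrt M$ implies $h\le\frac32\min\{1,\kappa/M\}\le3n/M$. Hence $L/128\ge2^{-15}h\varepsilon$, and (13) proves part (ii) in this case.

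### C.3 ZERO HETEROGENEITY WITH $\kappa\le2\sqrt M$

Here $h\le3/\sqrt M$. On $\mathbb R$, take $f(w,z)=w^2/2-zw$ and $\mathcal D_k=\mathcal N(\theta_k,\sigma^2)$. Let $n=\lfloor M/2\rfloor\ge M/3$ and $\tau^2=\varepsilon/(4\sqrt M)$.

Under $\mathbb P_0$, set $\theta=0$, so that $\Delta=0$. Under $\mathbb P_1$, let $\theta_1,\dots,\theta_n$ be independent and uniform on $\{-\tau,\tau\}$, and let the other coordinates vanish. All these instances lie in $\mathcal P$. The laws of the data satisfy

$$1+\chi^2(\mathbb P_1\|\mathbb P_0)=\cosh(\tau^2/\varepsilon)^n\le e^{1/64},$$

so their total variation is below $0.07$.

Put $b=n\tau^2/(8M)\ge\varepsilon/(96\sqrt M)\ge h\varepsilon/288$. Let $\mathcal E_\theta=\frac1{2M}\sum_k(w^k-\theta_k)^2$ be the excess risk of the output on the instance $\theta$. For every $\theta$ in the support of $\mathbb P_1$, we have $\mathcal E_0+\mathcal E_\theta\ge\|\theta\|^2/(4M)=2b$.

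The event $A=\{\mathcal E_0\le U<b\}$ therefore implies $\mathcal E_\theta>U$. Validity gives $\mathbb P_1(A)\le0.1$, and hence $\mathbb P_0(A)\le0.17$. Validity at $\theta=0$ now gives $\mathbb P_0(U<b)\le0.27$.

For $V$, pair each nonzero coordinate of $\theta$ with a zero coordinate. This shows $\Delta\ge2b$ under $\mathbb P_1$, and so $\mathbb P_0(V<b)\le0.17$. Theorem 1 is proved. □

## D PROOF OF THEOREM 2

Let $E_l=\frac1M\sum_ke_k(\hat w^k)$ and $E_g=\frac1M\sum_ke_k(\bar w)$. Note that $E_g\ge\Delta$ and $\varepsilon\le\varepsilon_N\le7\varepsilon$. We establish four bounds, (14)–(17), each with probability at least $0.99$.

**Local models.** Lemma 1 and (5) give $\mathbb EE_l\le\mu D^2e^{-N/(4\kappa)}+12\varepsilon_N\le13\varepsilon_N$. By Markov's inequality,

$$E_l\le U_l.\tag{14}$$

**Global model.** By convexity and (8), the starting point $x_0$ of stage two satisfies $\mu\|x_0-w_*\|^2\le4E_l+4\Delta$. The minibatch gradient at $w_*$ has mean zero. By independence and (9), its second moment is at most $(2\sigma^2+4\beta\Delta)/(MB)$. Since $R\ge8\kappa$ and $RB\ge N/2$, Lemma 1 gives

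$$\mathbb E[E_g-\Delta]\le\frac\rho{400M}(52\varepsilon_N+4\Delta)+\frac{48\varepsilon_N}M+\frac{96\kappa\Delta}{MN}.$$

By Markov's inequality, $M\ge2$ and (5),

$$E_g\le(1+\rho)\Delta+5000\varepsilon_N/M.\tag{15}$$

**Gradient statistic.** Condition on the first two stages. Let $G_k=\|\nabla F_k(\bar w)\|^2/(2\mu)$ and $G=\frac1M\sum_kG_k$. Then $\mathbb EZ=G$, and (8) gives $E_g\le G\le\kappa E_g$.

Write $g_k=\nabla F_k(\bar w)+\xi_k$ and $g_k'=\nabla F_k(\bar w)+\xi_k'$. By (8) and (9), both errors have second moment at most $2\mu\nu_k$, where $\nu_k=\varepsilon_N+2\kappa G_k/N$. The three random terms in the expansion of $\langle g_k,g_k'\rangle$ are centered and uncorrelated. Using $\sum_kG_k^2\le M^2G^2$ and $2\kappa/N\le1$, we obtain

$$\operatorname{Var}Z\le\frac1{M^2}\sum_k(2G_k\nu_k+\nu_k^2)\le\frac{2G\varepsilon_N}M+\frac{2\varepsilon_N^2}M+\frac{8\kappa G^2}N.$$

Chebyshev's inequality bounds $|Z-G|$ by ten standard deviations. We have $10\sqrt{2G\varepsilon_N/M}\le\rho G/2+100\varepsilon_N/(\rho M)$, and $10\sqrt{8\kappa/N}\le\rho/2$ by (5). Therefore

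$$|Z-G|\le\rho G+b_1.\tag{16}$$

**Validation statistic.** Keep the conditioning. Let $S_k=e_k(\bar w)+e_k(\hat w^k)$ and $S=E_g+E_l$. By convexity,

$$|f(\bar w,z)-f(\hat w^k,z)|\le\|\bar w-\hat w^k\|\max\{\|\nabla f(\bar w,z)\|,\|\nabla f(\hat w^k,z)\|\}.$$

By (8) and (9), this difference has second moment at most $(4S_k/\mu)(4\sigma^2+4\beta S_k)$. Hence $\operatorname{Var}W\le16S\varepsilon_N/M+16\kappa S^2/N$. We have $40\sqrt{S\varepsilon_N/M}\le\rho S/2+b_2$ and $40\sqrt{\kappa/N}\le\rho/2$, so Chebyshev's inequality gives

$$|W-(E_g-E_l)|\le\rho(E_g+E_l)+b_2.\tag{17}$$

**Combining the bounds.** With probability at least $0.96$, all of (14)–(17) hold. If $W\le0$, then (17) gives $E_g\le\omega E_l+2b_2$. If $W>0$, it gives $E_l\le\omega E_g+2b_2$. In both cases the output satisfies

$$\mathcal E\le\omega\min\{E_g,E_l\}+2b_2.$$

Together with (14) and (15), this proves (6).

By (16), $E_g\le G\le U_g\le\omega G+4b_1$. With (14), this shows $\mathcal E\le U$. Since $G\le\kappa E_g$, (15) gives

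$$U_g\le\omega^2\kappa\Delta+5000\omega\kappa\varepsilon_N/M+4b_1.\tag{18}$$

Also $U\le\omega U_l+2b_2\le C_\rho\varepsilon$. This last bound proves (7) when $h=1$. Together with (18), it proves (7) when $h<1$.

Finally, (17) and (14) give $E_g\le2|W|+3U_l+2b_2$. Thus $\Delta\le E_g\le V$. They also give $|W|\le\frac32(E_g+U_l)+b_2$. If $\Delta\le\varepsilon$, then (15) shows $V\le C_\rho\varepsilon$ after enlarging $C_\rho$. With $V\le U_g$ and (18), this gives (7) for $V$. □

**Remark 1.** Suppose each $F_k$ is quadratic, with a Hessian $A_k$ known to client $k$. Multiply $g_k$ and $g_k'$ by $\sqrt\mu A_k^{-1/2}$, which has operator norm at most one. The proof of (16) then goes through with $G_k=e_k(\bar w)$, and the certificate becomes $O(\min\{\varepsilon,\Delta+\varepsilon/\sqrt M\})$. Such instances therefore cannot exhibit the factor $\kappa$.

## E PROOFS OF THE COROLLARIES

*Proof of Corollary 1.* Take $\rho=1/2$. Theorem 1 shows that $U^*(\Delta_0)$ is at least a constant times each of $\min\{\varepsilon,\kappa\Delta_0\}$ and $h\varepsilon$. Theorem 2 shows that it is at most a constant times their sum. This sum is within a factor two of the stated expression.

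For the second claim, fix $\rho$. By (3) and (7), every limit point of $U^*(\Delta_0)/(\kappa\Delta_0)$ lies in $[(1-\rho)^3,\omega^3]$. Let $\rho\to0$. □

*Proof of Corollary 2.* Put $T_\alpha=\sigma^2/(\mu\alpha)$ and $\Delta_0=x\alpha/\kappa$. Every sample size used below tends to infinity as $\alpha\to0$. So (5) and $\mu D^2\ge\varepsilon$ hold for small $\alpha$.

*Lower bounds.* Take an $\alpha$-accurate algorithm and an integer $T$. Run the algorithm until it stops or asks some client for more than $T$ samples. In the first case, output its models and $U=\alpha$. In the second, output arbitrary models and $U=\infty$. This is a certifying algorithm with $T$ samples per client.

Let $T$ be the largest integer strictly below $2^{-15}hT_\alpha$. Then the right side of (4) exceeds $\alpha$. On some instance with $\Delta=0$, we thus have $\hat T>T$ with probability at least $2/3$. Hence $T^*=\Omega(hT_\alpha)$.

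If $x>1$, choose $\rho$ with $(1-\rho)^3x>1$, and let $T$ be the largest integer strictly below $(1-\rho)^3\rho^2T_\alpha/8$. Then the right side of (3) exceeds $\alpha$, and the same argument gives $T^*=\Omega(T_\alpha)$.

*Upper bounds.* By (14), local training with $N=\lceil1300T_\alpha\rceil$ reaches accuracy $\alpha$ with probability at least $0.99$ on every instance. This settles the case $x>1$.

If $x<1$, choose $\rho$ with $\omega^3x<1$, and run Cert-Fed with $T=\lceil C_\rho hT_\alpha/(1-\omega^3x)\rceil$. Stop if $U\le\alpha$. Otherwise run local training as above on fresh samples. The probability that $\mathcal E>\alpha$ is at most $0.05$ on every instance, so the procedure is $\alpha$-accurate. On $\mathcal P(\Delta_0)$, (7) shows that it stops after Cert-Fed with probability at least $0.96$. Hence $T^*=O(hT_\alpha)$. □
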